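\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ta}{\tilde a}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The storage capacity of sparse Potts memories without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the capacity law of Kropff and Treves. A Hebbian Potts network with $S$ active states, sparseness $a$ and $c$ effective inputs per unit retrieves a number of patterns of order $cS^2/[a\ln(S/a)]$, and no more, as $a/S\to0$. The proof consists of a central limit theorem and a union bound. It is the same at every connectivity, from arbitrarily slowly diverging $c$ to the fully connected network. It also gives the sharp prefactors. At threshold $U$, self-consistent retrieval solutions exist up to the prefactor $U/2$, which is the published value $1/4$ when $U=1/2$. An attractor close to the whole pattern exists up to the prefactor $U^2/2$.
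\end{abstract}
\maketitle

\section{Introduction}

In a Potts model of semantic memory each unit stands for a patch of cortex, which is either silent or expresses one of $S$ values of a feature \cite{Treves}. A concept is a pattern in which a fraction $a$ of the patches is active, and Hebbian connections between patches allow the whole to be recalled from a part. Kropff and Treves \cite{KT} found that, with $c$ effective inputs per unit and $a/S$ small, the number of concepts that can be retrieved is
\begin{equation}\label{law}
p_c\simeq\lambda_c\,\frac{c\,S^2}{a\ln(S/a)}
\end{equation}
at any degree of dilution, with $\lambda_c=1/4$ for the threshold $U=1/2$. This combines the $S^2$ law of Kanter \cite{Kanter} with the gain from sparse coding known for binary units \cite{TF,BDS}.

Their derivation computes a replica-symmetric free energy, reduces its saddle-point equations to nested Gaussian integrals, and solves these approximately. High dilution needs a second calculation, in the manner of Ref.~\cite{DGZ}. Intermediate connectivity was later given a third, by self-consistent signal-to-noise analysis \cite{Naim}. These arguments are not rigorous, and the rigorous results that we know of concern neighboring problems. They include lower bounds for the Hopfield model \cite{Newman,KP}, for its diluted versions \cite{KP2,BG,LV} and for unbiased Potts patterns \cite{FMP}, a converse for the Hopfield model \cite{Louk}, and the exact stability of patterns with about $\ln N$ active units out of $N$ \cite{GHLV,LV26}.

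Here we prove Eq.~(\ref{law}) for the network itself. The constants come from the fields produced by one fixed state, which obey the central limit theorem. Feedback, which the replica method is designed to compute, then only has to be bounded, and a crude bound is enough. Both ingredients have a history. Balancing Gaussian tails against the number of active units is the classical sparse-coding heuristic \cite{TF,BDS}; see also Ref.~\cite{FB}. Bounding feedback by exponential moments and a union bound over sets of errors is the method of Newman \cite{Newman} and of Koml\'os and Paturi \cite{KP,KP2}. What we add is a version of this bound that loses nothing as $a/S\to0$ and holds at every dilution.

Section~\ref{model} defines the model and states the result. Section~\ref{snr} makes the signal-to-noise analysis exact and obtains the prefactor of Ref.~\cite{KT}. Section~\ref{stab} bounds the feedback and finds the load at which the attractors disappear. We then treat the other Potts models of Ref.~\cite{KT} and the information stored per synapse.

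\section{$S$-state networks of arbitrary connectivity}\label{model}

There are $N$ units, each either silent or in one of $S$ active states. We call a pair $x=(i,k)$, made of a unit and one of its active states, a \emph{site}. A \emph{state} $\sigma$ of the network is then a set of sites, with at most one in each unit. The \emph{distance} between two states is the number of units in which they differ. We write
\[
\ta=a/S,\qquad L=\ln(1/\ta),\qquad n=NS,\qquad K=aN=\ta n .
\]
The patterns $\xi^1,\dots,\xi^p$ are independent random states. In each of them, independently, every unit occupies each of its sites with probability $\ta$ and is silent with probability $1-a$. Put $v^\mu_x=\mathbf 1\{x\in\xi^\mu\}-\ta$.

For $x=(i,k)$ and $y=(j,l)$, let $C_{xy}=0$ if $i=j$, and $C_{xy}=c_{ij}b_{xy}$ otherwise. Here $c_{ij}$ and $b_{xy}$ are Bernoulli variables of means $c_M/N$ and $\eta$; the efficacy $\eta$ is called $e$ in Ref.~\cite{KT}. They are independent of the patterns and of each other, except that one may impose the symmetry $c_{ij}=c_{ji}$, $b_{xy}=b_{yx}$. Put $c=\eta c_M$ and $d=ac$, so that $\E C_{xy}=d/K$ for $i\ne j$. The weights and fields of the sparse Potts model are
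\begin{equation}\label{weights}
J_{xy}=\frac{C_{xy}}{d(1-\ta)}\sum_{\mu=1}^p v^\mu_xv^\mu_y,\qquad
h_x(\sigma)=\sum_{y\in\sigma}J_{xy}-U .
\end{equation}
Silence has field $0$. When a unit is updated it takes the option of largest field. In a tie it keeps its present option if it can, and otherwise follows a fixed order. We write $T\sigma$ for the result of updating all units at once. The fixed points of $T$ are also those of the asynchronous dynamics.

We measure the load by $\lambda$, where
\begin{equation}\label{load}
p=\Big\lfloor\lambda\,\frac{cS^2}{aL}\Big\rfloor=\Big\lfloor\frac{\lambda d}{\ta^2L}\Big\rfloor .
\end{equation}
As in Ref.~\cite{KT}, the limit $N\to\infty$ is taken first, at fixed $a,S,U,\lambda$. We assume only that $c\to\infty$ and that $\eta$ has a limit, which may be zero and which we also call $\eta$. The abbreviation w.h.p.\ means with probability tending to one in this limit.

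By symmetry it is enough to study $\xi=\xi^1$. Sites in $\xi$ are \emph{true} and the others \emph{false}. From now on ``active'' and ``silent'' units are those of $\xi$. The overlap and the activity of a state are
\[
m(\sigma)=\frac1{K(1-\ta)}\sum_{y\in\sigma}v^1_y,\qquad q(\sigma)=\frac{|\sigma|}K .
\]
A \emph{cue} is a state, chosen for each $N$ as a function of $\xi$ alone, whose overlap and activity converge in probability to constants $m$ and $q>0$. Note that $m\le\min(q,1)$. A cue is \emph{self-consistent} if $T\sigma$ has the same limiting overlap and activity. This is the condition expressed by the mean-field equations for diluted networks in Ref.~\cite{KT}, to which the replica equations are there found to reduce as $\ta\to0$.

\begin{theorem}
Fix $U\in(0,1)$, $a_0<1$ and $\lambda>0$. There is $\eps_0>0$ such that, for every $\eps\in(0,\eps_0]$, the following hold whenever $a\le a_0$ and $\ta$ is small enough.
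\begin{enumerate}
\item[(a)] If $\lambda<U/2$, there is a self-consistent cue with $m$ and $q$ within $\eps$ of $U$. There is also a cue $\sigma\subset\xi$ such that w.h.p.\ $T\sigma$ is within distance $\eps K$ of $\xi$.
\item[(b)] If $\lambda>U/2$, the response to any given cue $\sigma$ dies out or floods the network. That is, w.h.p.\ $T\sigma$ either has at most $\eps K$ true sites, or switches on at least a fraction $1-e^{-a/\eps}$ of the silent units.
\item[(c)] If $\lambda<U^2/2$, then w.h.p.\ $T$ maps every state within distance $\eps K$ of $\xi$ to a state within distance $\eps K/4$.
\item[(d)] If $\lambda>U^2/2$, then w.h.p.\ $T$ maps every state within distance $\eps K$ of $\xi$ to a state at distance more than $\eps K$. In particular, none of them is a fixed point.
\end{enumerate}
\end{theorem}

Thus Eq.~(\ref{law}) holds at every connectivity. The prefactor is $\lambda_c=U/2$ if retrieval means a self-consistent solution that neither dies out nor floods. It is $\lambda_c=U^2/2$ if retrieval means an attractor close to the pattern. By Markov's inequality, (c) and (d) hold w.h.p.\ for all but a vanishing fraction of the $p$ patterns simultaneously.

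\section{Signal-to-noise analysis}\label{snr}

\subsection{Fields produced by a cue}

For a cue $\sigma$ we define the normalized noise $z_x$ by
\begin{equation}\label{split}
h_x(\sigma)=m\,v^1_x-U+s\,z_x,\qquad s=\sqrt{2\lambda q}.
\end{equation}
The first lemma says that the noise $sz_x$ is negligible at a typical site, while its level on the $K$ noisiest sites is $s$.

\begin{lemma}\label{clt}
Over the active units, and over the silent units if $a<1$, the empirical distribution of the vectors $(\sqrt{2L}\,z_{(i,k)})_{k\le S}$ converges in probability to the law of $S$ standard Gaussians with common correlation $-\eta\ta/(1-\ta)$. Consequently, if $\delta,\theta\in(0,1)$ and $\ta$ is small enough in terms of $\delta$ and $\theta$, then w.h.p.:
\begin{enumerate}
\item[(i)] at most $\theta K$ true sites have $|z_x|>\delta$;
\item[(ii)] at most $\theta K$ sites have $z_x>1+\delta$;
\item[(iii)] at least a fraction $1-e^{-a/\theta}$ of the silent units, and of the active units, contain a site with $z_x>1-\delta$.
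\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\xi$, so that the cue is fixed; we may assume $|\xi|/K\to1$. Take any two units and let $x,x'$ range over their $2S$ sites. Removing from $\sigma$ its sites in these two units changes each $h_x$ by at most one weight, of mean square $O(p/d^2)\to0$. We may therefore assume that there are none. By Chebyshev's inequality, in probability,
\[
\frac1d\sum_{y\in\sigma}C_{xy}v^1_y\to(1-\ta)m,\qquad
\frac1d\sum_{y\in\sigma}C_{xy}\to q,\qquad
\frac1d\sum_{y\in\sigma}C_{xy}C_{x'y}\to\eta q,
\]
the last for distinct $x,x'$ in the same unit. The first limit shows that pattern $1$ contributes $mv^1_x+o(1)$ to $h_x$.

Given $C$, the other patterns contribute $p-1$ independent, identically distributed, centered vectors. Their fourth moments add up to $O(p/d^2)\to0$, and their covariances add up to
\[
(p-1)\,\E[v^\mu_xv^\mu_{x'}]\;\frac{\ta}{d^2(1-\ta)}\sum_{y\in\sigma}C_{xy}C_{x'y}.
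\]
The expectation is $\ta(1-\ta)$ for $x=x'$, it is $-\ta^2$ for distinct sites of one unit, and it is $0$ for sites of different units. By Eq.~(\ref{load}) the variances tend to $\lambda q/L=s^2/(2L)$. Lyapunov's central limit theorem shows that the vectors of the two units converge to independent copies of the stated Gaussian. This holds for any choice of the pair at each $N$, hence uniformly over pairs. So the average of a bounded continuous function over either class of units has vanishing variance, and its mean tends to the Gaussian one. This proves the first claim.

Let $\phi$ be the standard normal distribution function. For fixed $\beta>0$ we have $\phi(-\beta\sqrt{2L})=\ta^{\,\beta^2+o(1)}$ as $\ta\to0$. The counts in (i) and (ii), divided by $K$, converge to $2\phi(-\delta\sqrt{2L})$ and $\phi(-(1+\delta)\sqrt{2L})/\ta$, and both vanish with $\ta$. For (iii) we use Slepian's inequality \cite{Slepian}: $S$ standard jointly Gaussian variables with nonpositive correlations all lie below $t$ with probability at most $\phi(t)^S\le e^{-S\phi(-t)}$. At $t=(1-\delta)\sqrt{2L}$ and small $\ta$ we have $S\phi(-t)>S\ta/\theta=a/\theta$.
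\end{proof}

\subsection{Self-consistent solutions}

By Eq.~(\ref{split}) and the lemma, a cue switches on the true sites if $m>U$, and leaves the false ones off if $\sqrt{2\lambda q}<U$. Since $m\le q$, the two conditions are compatible exactly when $\lambda<U/2$. We now supply the margins.

\begin{proof}[Proof of (a)]
Choose $w>0$ with $2w<\min(\eps,U,1-U,1-a_0)$ and $s_0:=\sqrt{2\lambda(U+2w)}<U$. For $(u,f)$ in the rectangle $[U-w,U+w]\times[0,w]$, take a cue with $\lfloor uK\rfloor$ true sites and $\lfloor fK\rfloor$ sites in silent units. It has $q=u+f$, $(1-\ta)m=u-\ta q$ and $s\le s_0$. For small $\ta$, both $m$ and $q$ are within $2w$ of $U$.

By Lemma~\ref{clt}, the numbers of true and false sites of $T\sigma$, divided by $K$, have limits $u'$ and $f'$. These are continuous in $(u,f)$, because ties have probability zero under the limiting Gaussian law.

Take $\theta=w/2$, and $\delta\le w/2$ with $(1+\delta)s_0<U$. By (ii), all but $\theta K$ false sites have negative field, so $0\le f'<w$. By (i), for small $\ta$, all but $\theta K$ true sites satisfy
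\[
|h_x-(u-U)|\le\ta q+\delta<w .
\]
On the side $u=U-w$ this gives $u'\le\theta<u$. On the side $u=U+w$ it shows that $T\sigma$ is within distance $2\theta K=wK$ of $\xi$, so that $u'\ge1-w>u$. The corner $(U+w,0)$ proves the second claim.

For the first we use the Poincar\'e--Miranda theorem \cite{Kulpa}: a continuous map of a rectangle into the plane has a zero if each coordinate is nonnegative on one of the two corresponding sides and nonpositive on the other. We have just checked this for $(u'-u,f'-f)$, and a zero of this map is a self-consistent cue.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $s_0$ with $U<s_0<\sqrt{2\lambda U}$, so that $q_0:=s_0^2/(2\lambda)<U$. Choose $\delta$ with $(1-\delta)s_0>U+\delta$ and $q_0+\delta s_0<U$, and take $\theta=\eps$ and $\ta\le\delta$. If $s\ge s_0$, the sites that (iii) provides in silent units have $h_x\ge(1-\delta)s_0-\ta-U>0$, and the network floods. If $s<s_0$, then $m\le q<q_0$. By (i), all but $\eps K$ true sites then have $h_x\le q_0+\delta s_0-U<0$, and the response dies out.
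\end{proof}

\section{Stability analysis}\label{stab}

\subsection{A uniform bound on the feedback}

States reached by the dynamics depend on all the patterns, so Lemma~\ref{clt} does not apply to them. The second lemma holds for all states at once.

\begin{lemma}\label{unif}
Let $0<\eps\le1/4$ and $\ta\le\eps^2/8$. W.h.p., for all states $\sigma,\sigma'$ at distance at most $\eps K$, at most $\eps K/8$ units contain a site with
\[
|h_x(\sigma)-h_x(\sigma')|\ge2000\sqrt{(1+\lambda)\eps}.
\]
\end{lemma}

The proof deletes excess edges, a device familiar from sparse random graphs \cite{FO,LLV}. It also uses the generalized H\"older inequality of Finner \cite{Finner}. This states that if $F_1,F_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable enters at most $D$ of them, then $\E\prod_jF_j^{1/D}\le\prod_j(\E F_j)^{1/D}$.

\begin{proof}
Put $r=\eps K$ and $\gamma=\sqrt{(1+\lambda)\eps}$. Call a state \emph{small} if it has at most $r$ sites, and let $J(B,A)=\sum_{x\in B,\,y\in A}J_{xy}$. We shall show that w.h.p.
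\begin{equation}\label{block}
|J(B,A)|\le13\gamma r\quad\text{for all small $A,B$ that occupy disjoint sets of units.}
\end{equation}
This is enough. Indeed, split the units in two by fair coin tosses, and keep the sites of $B$ in the first part and those of $A$ in the second. On average $J(B,A)$ is divided by four, so $|J(B,A)|\le52\gamma r$ for all small $A,B$. Both $\sigma\setminus\sigma'$ and $\sigma'\setminus\sigma$ are small, so $|\sum_{x\in B}[h_x(\sigma)-h_x(\sigma')]|\le104\gamma r$ for all small $B$. If $\lceil r/16\rceil$ units each had a site where the difference is at least $2000\gamma$, these sites would form a small $B$ violating this bound. The same goes for the opposite sign.

\emph{Step 1: bounding the degrees.} For $A,B$ as in (\ref{block}), the $C_{xy}$ with $x\in B$ and $y\in A$ are independent. They define a bipartite graph whose degrees are binomial, of mean at most $\eps d$. With $D=\lceil2\eps d\rceil$, each degree satisfies
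\[
\E e^{(\deg-D)_+}\le1+e^{(e-1)\eps d-D}\le2 .
\]
The degrees on one side are independent, so their total excess over $D$ exceeds $3n$ with probability at most $2^ne^{-3n}$. There are at most $4^n$ pairs $(A,B)$, and $8<e^3$. Hence w.h.p.\ every pair yields, after the deletion of at most $6n$ edges, a graph $G$ with all degrees at most $D$. We choose $G$ as a function of $A$, $B$ and $C$ only.

The deleted edges are harmless. We have $\E J_{xy}^4=O\big((d/K)\,p^2/d^4\big)$, so $\E\sum_{x,y}J_{xy}^4=O(n/d)=o(n)$. By the inequalities of Markov and H\"older, w.h.p.\ any $6n$ weights have total absolute value at most $(6n)^{3/4}\,o(n)^{1/4}=o(r)$.

\emph{Step 2: one pattern.} Fix $C$ and a pair $(A,B)$, and drop the index $\mu$. Put
\[
X=\sum_{(x,y)\in G}v_xv_y=\sum_{x\in B}v_xY_x,\qquad Y_x=\sum_{y:\,(x,y)\in G}v_y .
\]
All the $v$'s here belong to different units, so they are independent. Let $R=L\sqrt{\eps/(1+\lambda)}\le L/2$ and $t=\pm R/D$. For real $\tau$, Taylor's formula gives $\E e^{\tau v_x}\le\exp(\frac12\ta\tau^2e^{|\tau|})$. Averaging first over the $v_x$ with $x\in B$, and then applying Finner's inequality to the $v_y$, we get
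\[
\E e^{tX}\le\E\prod_{x\in B}e^{V_x/D}\le\prod_{x\in B}\big(\E e^{V_x}\big)^{1/D},
\qquad V_x=\ta R^2e^{|tY_x|}\,\frac{Y_x^2}{2D}.
\]
Now $Y_x$ is a centered binomial variable with at most $D$ trials. Thus $|tY_x|\le R$, and since $\ta R^2e^R\le L^2e^{-L/2}/4<1$ we have $V_x\le Y_x^2/(2D)$. Hoeffding's bound $\mathbb P(Y_x^2/D>u)\le2e^{-2u}$ then makes the variables $e^{V_x}$ uniformly integrable. As $D\to\infty$, whatever the number of trials, $tY_x\to0$ in probability and every limit law of $Y_x/\sqrt D$ is a centered Gaussian of variance at most $\ta$. Therefore, uniformly in the number of trials,
\[
\limsup\E e^{V_x}\le(1-\ta^2R^2)^{-1/2}<e^{\ta^2R^2},
\]
where we used $\ta R\le Le^{-L}/2<1/2$. For large $N$ it follows that $\E e^{tX}\le\exp(\ta^2R^2r/D)$ for every pair $(A,B)$.

\emph{Step 3: the union bound.} The patterns are independent, $p\ta^2\le\lambda d/L$, and $D\ge2\eps d$. Hence
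\[
\E\exp\Big(t\sum_{\mu=1}^pX^\mu\Big)\le\exp(p\ta^2R^2r/D)\le e^{rL/2}.
\]
The number of small pairs is at most $(en/r)^{2r}\le e^{3rL}$, because $n/r=1/(\eps\ta)$ and $(e/\eps)^2\le1/\ta$. So, except with probability $2e^{-rL/2}$, all of them satisfy $|\sum_\mu X^\mu|\le4rLD/R$. For large $N$ this gives
\[
\Big|\sum_{(x,y)\in G}J_{xy}\Big|\le\frac{4rL}{R}\cdot\frac{D}{d(1-\ta)}\le\frac{4rL}R\cdot3\eps=12\gamma r .
\]
Restoring the deleted edges proves (\ref{block}).
\end{proof}

\subsection{Attractors close to a pattern}

We apply Lemma~\ref{clt} to the cue $\xi$, for which $m=q=1$ and $s=\sqrt{2\lambda}$. In each case we find a margin $\Delta>0$ that depends only on $U$ and $\lambda$. We take $\eps_0\le(1-a_0)/4$ so small that $2000\sqrt{(1+\lambda)\eps_0}\le\Delta$, and we take $\ta\le\Delta/2$. By Lemma~\ref{unif}, passing from $\xi$ to any state $\sigma$ within distance $\eps K$ moves all fields by less than $\Delta$, except in at most $\eps K/8$ units.

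\begin{proof}[Proof of (c)]
Here $s<U$. Put $\Delta=\frac12\min(1-U,U-s)$, $\delta=\Delta/2$ and $\theta=\eps/16$. By (i) and (ii), outside a set of at most $\eps K/8$ units, true sites have $h_x(\xi)\ge1-\ta-U-\delta\ge\Delta$ and false sites have $h_x(\xi)\le(1+\delta)s-U\le-\Delta$. These signs persist at $\sigma$ outside a further $\eps K/8$ units. In all remaining units $T\sigma$ agrees with $\xi$.
\end{proof}

\begin{proof}[Proof of (d)]
Here $s>U$. Put $\Delta=(s-U)/2$, $\delta=\Delta/(2s)$ and $\theta=1/2$. Since $1-e^{-2a}\ge a/2$, (iii) gives at least $(1-a_0)K/3$ silent units with a site where $h_x(\xi)\ge(1-\delta)s-\ta-U\ge\Delta$. All but $\eps K/8$ of them are switched on in $T\sigma$, and $(1-a_0)/3-\eps/8>\eps$.
\end{proof}

This completes the proof of the theorem. The bounds on $\eps$ and $\ta$ chosen for one load also serve for all smaller loads in (a) and (c). They serve for all larger loads in (b) and (d), since in (d) both $\Delta/s$ and $\Delta/\sqrt{1+\lambda}$ increase with $\lambda$.

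\subsection{Asynchronous dynamics}

In Ref.~\cite{KT} the units are updated one at a time. Part (c) covers this case as well.

\begin{corollary}
In case (c), start within distance $\eps K/2$ of $\xi$ and update a uniformly chosen unit at each step. W.h.p.\ the state stays within distance $\eps K$ of $\xi$ for $2^{\eps K/4}$ steps. If the connections are symmetric, it w.h.p.\ reaches a fixed point within distance $\eps K/4$ of $\xi$.
\end{corollary}

\begin{proof}
At a state $\sigma$ of distance $j\in[\eps K/2,\eps K]$, let $n_+$ and $n_-$ count the units whose update would raise and lower the distance. The distance of $T\sigma$ is $j+n_+-n_-$, which is at least $n_+$ and at most $\eps K/4$. Hence $n_-\ge n_++\eps K/4\ge2n_+$, and $2^j$ is a supermartingale in this range. An excursion into the range from below therefore leaves it from above with probability at most $2^{1-\eps K/2}$. A union bound over excursions gives the first claim.

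With symmetric connections, every change of state lowers $H=-\frac12J(\sigma,\sigma)+U|\sigma|$. This function takes only polynomially many values in $N$. Indeed, it is determined by $|\sigma|$ and by how many of the terms $C_{xy}v^\mu_xv^\mu_y$ take each of their three nonzero values. Away from a fixed point, a step changes the state with probability at least $1/N$. A fixed point is thus reached in polynomial expected time, so w.h.p.\ within distance $\eps K$. By (c) it lies within distance $\eps K/4$.
\end{proof}

\section{Other Potts models}

\subsection{Dense patterns and the symmetric model}

The lemmas and the proof of (c) do not need $a\le a_0$. For $1/2\le a\le1$, the conclusion of (d) holds as soon as $\lambda>1/2$. In that case $s>1$, and we can choose $\delta$ with $2\Delta:=(1-2\delta)s-1>0$. By (i) and (iii) with small $\theta$, in at least half of the active units a false site beats the true one by $2\Delta$ at $\xi$. By Lemma~\ref{unif}, all but $\eps K/8$ of these units are wrong in $T\sigma$. The order of magnitude in Eq.~(\ref{law}) is therefore correct for all $a\le1$.

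In Kanter's fully connected symmetric model \cite{Kanter}, $a=1$ and there is no silent option. The $v^\mu_y$ then sum to zero over each unit, so his fields are a positive multiple of ours with $U=0$, and only their differences matter. The argument just given applies for $\lambda>1/2$. For $\lambda<1/2$ and small $\delta$, (i) and (ii) show that the true site wins by at least $1-(1+2\delta)s>0$ in all but $2\theta K$ units, and (c) follows as before. Thus $p_c\simeq NS^2/(2\ln S)$ as $S\to\infty$.

\subsection{The well behaved family}

Up to normalization, the other models that Ref.~\cite{KT} calls well behaved add to $h_x$ a term $g_x=\ell\sum_yJ_{xy}$. The sum runs over all sites, and $|\ell|\le\Gamma\ta$ for a constant $\Gamma$. This term does not depend on the state, so it cancels in Lemma~\ref{unif}. Distinct $v^\mu_y$ have nonpositive covariances, so
\[
\E\sum_xg_x^2\le n\ell^2\,\frac{p\ta^2}{d^2}\,\frac{nd}K\le\frac{\Gamma^2\lambda K}L .
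\]
With probability $1-O(1/L)$, therefore, at most $\theta K$ sites have $|g_x|>\delta$. After decreasing $\delta$ and $\theta$, the proofs of (c) and (d) absorb these exceptions. Both statements thus hold for the whole family, with probability tending to one as $N\to\infty$ and then $\ta\to0$.

\section{Information capacity}

The entropy of a pattern is $aL-(1-a)\ln(1-a)$ per unit, which lies between $aL$ and $a(L+1)$. The number of connections is asymptotically $NcS^2$. By Eq.~(\ref{load}), the stored patterns amount to
\[
\frac{\lambda}{\ln2}\,\big(1+O(1/L)\big)
\]
bits per connection. All the thresholds found above are at most $1/2$. In the limit, therefore, a network that retrieves its patterns holds at most $1/(2\ln2)\approx0.72$ bits per connection. This is the fraction of a bit anticipated in Ref.~\cite{KT}.

\section{Discussion}

The capacity law comes from a count. The noise has variance $qpa/(cS^2)$, and there are $S/a$ sites for every true one. The threshold must therefore lie $\sqrt{2\ln(S/a)}$ standard deviations above zero. Feedback from $\eps K$ errors moves almost all fields by only $O(\sqrt\eps)$, so it cannot shift the transition. This is why neither the dilution nor the symmetry of the connections enters the prefactor.

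The proof also shows what the published value $1/4$ measures. In Ref.~\cite{KT} the equations at $U=1/2$ are solved with the signal equal to the threshold, which gives $m\approx q\approx1/2$. This is the solution in part (a). It has half the noise variance of the complete pattern, and so survives to twice the load. For $1/8<\lambda<1/4$, one update restores the pattern from slightly more than half of its sites, but by part (d) the network cannot remain there. The two prefactors approach $1/2$ as $U\to1$, which for $S=1$ is the value predicted by Tsodyks and Feigel'man \cite{TF}.

Our result concerns the leading order as $a/S\to0$. It does not address the replica-symmetric curves at fixed $a/S$, or the correction of relative order $(\ln L)/L$ proposed in Ref.~\cite{KT}. Parts (a) and (b) concern cues, whereas (c) and (d) hold for every state near the pattern. We make no claim about fixed points far from the pattern.

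\begin{thebibliography}{99}
\bibitem{Treves} A. Treves, Cogn. Neuropsychol. \textbf{22}, 276 (2005).
\bibitem{KT} E. Kropff and A. Treves, \emph{The storage capacity of Potts models for semantic memory retrieval}, arXiv:cond-mat/0507111 (2005).
\bibitem{Kanter} I. Kanter, Phys. Rev. A \textbf{37}, 2739 (1988).
\bibitem{TF} M. V. Tsodyks and M. V. Feigel'man, Europhys. Lett. \textbf{6}, 101 (1988).
\bibitem{BDS} J. Buhmann, R. Divko and K. Schulten, Phys. Rev. A \textbf{39}, 2689 (1989).
\bibitem{DGZ} B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. \textbf{4}, 167 (1987).
\bibitem{Naim} M. Naim, V. Boboeva, C. J. Kang and A. Treves, \emph{Reducing a cortical network to a Potts model yields storage capacity estimates}, arXiv:1710.04897 (2017).
\bibitem{Newman} C. M. Newman, Neural Networks \textbf{1}, 223 (1988).
\bibitem{KP} J. Koml\'os and R. Paturi, Neural Networks \textbf{1}, 239 (1988).
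\bibitem{KP2} J. Koml\'os and R. Paturi, J. Comput. Syst. Sci. \textbf{47}, 350 (1993).
\bibitem{BG} A. Bovier and V. Gayrard, J. Stat. Phys. \textbf{69}, 597 (1992).
\bibitem{LV} M. L\"owe and F. Vermet, Bernoulli \textbf{21}, 1884 (2015).
\bibitem{FMP} P. A. Ferrari, S. Mart\'inez and P. Picco, J. Stat. Phys. \textbf{66}, 1643 (1992).
\bibitem{Louk} D. Loukianova, Probab. Theory Relat. Fields \textbf{107}, 161 (1997).
\bibitem{GHLV} V. Gripon, J. Heusel, M. L\"owe and F. Vermet, \emph{A comparative study of sparse associative memories}, arXiv:1512.08892 (2015).
\bibitem{LV26} M. L\"owe and F. Vermet, \emph{On associative neural networks for sparse patterns with large capacities}, arXiv:2603.26217 (2026).
\bibitem{FB} Y. Feng and N. Brunel, \emph{Storage capacity of networks with discrete synapses and sparsely encoded memories}, arXiv:2112.06711 (2021).
\bibitem{Slepian} D. Slepian, Bell Syst. Tech. J. \textbf{41}, 463 (1962).
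\bibitem{Kulpa} W. Kulpa, Amer. Math. Monthly \textbf{104}, 545 (1997).
\bibitem{FO} U. Feige and E. Ofek, Random Struct. Algorithms \textbf{27}, 251 (2005).
\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin, Random Struct. Algorithms \textbf{51}, 538 (2017).
\bibitem{Finner} H. Finner, Ann. Probab. \textbf{20}, 1893 (1992).
\end{thebibliography}

\end{document}
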